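# Escape Directions of an Iterative Algorithm for Infeasible Quadratic Minimization in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

The algorithm of Liu, Gu, and Su minimizes a quadratic function, given by a strongly positive self-adjoint operator $A$, over the fixed points of a nonexpansive mapping $T$. We determine what it computes when $\inf_x\|x-Tx\|>0$. Suppose that $A$ is not a multiple of the identity. Suppose also that the space is finite dimensional, or that the step sizes obey a growth bound which holds for all nonincreasing sequences. Then the iterates converge in direction for every such $T$ if and only if the parameters satisfy a regular variation condition, with some index $\theta\in[0,1]$. The limit is the direction of the certificate of infeasibility that minimizes the quadratic form of $(1-\theta)I+\theta A$. In infinite dimensions the equivalence can fail without the growth bound.

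## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space and $T:H\to H$ a nonexpansive mapping. Let $A$ be a bounded self-adjoint operator with $\langle Ax,x\rangle\ge\gamma\|x\|^2$, where $\gamma>0$. Following Xu [1] and Marino and Xu [2], Liu, Gu, and Su [3] approached the problem

$$\min_{x\in F(T)}\ \tfrac12\langle Ax,x\rangle-\langle x,u\rangle \tag{1.1}$$

by the algorithm

$$y_n=\beta_nx_n+(1-\beta_n)Tx_n,\qquad x_{n+1}=(I-\alpha_nA)y_n+\alpha_nu. \tag{1.2}$$

When the fixed point set $F(T)$ is nonempty, they obtained strong convergence to the solution under the conditions

$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad 0<a\le\beta_n\le b<1. \tag{C}$$

The point of their theorem is that the parameters need no further regularity. We assume (C) throughout, and also $0\le\alpha_n\max\{1,\|A\|\}<1$. The upper bound only amounts to discarding finitely many steps.

The algorithm can be run without knowing whether (1.1) is feasible. What does it compute if the problem is infeasible? Put

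$$D=\overline{\{Tx-x:x\in H\}}.$$

Pazy [4] proved that $D$ is convex and that $T^nx/n$ tends to its element of least norm. The same vector governs averaged iterations [5], resolvents [6], and Halpern's iteration, which was studied by Park and Ryu [7]. Sakabe [8] recently proved an analogous result for accelerated gradient methods.

These results do not settle the question for (1.2). Once the iterates are unbounded, $\alpha_nAy_n$ can be as large as $Tx_n-x_n$, and it pulls in a different direction. We show that regularity of the parameters then becomes necessary, and we identify the condition.

Put $t_n=1-\beta_n$. Call $\lambda>0$ *admissible* if $\lambda\alpha_n<1$ for all $n$, and in that case define

$$p_0(\lambda)=1,\qquad p_{n+1}(\lambda)=(1-\lambda\alpha_n)(p_n(\lambda)+t_n). \tag{1.3}$$

We abbreviate

$$p_n=p_n(1),\qquad h_n=\frac{t_n}{p_n+t_n},\qquad \theta_n=\frac{\alpha_np_n}{t_n}.$$

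The normalization $p_n$ is the analogue of the one in [7]. By (C), $p_n(\lambda)\to\infty$, and clearly $p_n(\lambda)\le n+1$. Hence $h_n\to0$ and $\sum h_n=\infty$. Moreover,

$$\frac{p_{n+1}}{p_n}=\frac{1-\alpha_n}{1-h_n},\qquad p_{n+1}-p_n=t_n(1-\theta_n-\alpha_n),\qquad \frac{\alpha_n}{h_n}=\theta_n+\alpha_n. \tag{1.4}$$

A sequence of integer intervals $J_i$ is a sequence of *windows* if $\min J_i\to\infty$ and $\sup_i\sum_{k\in J_i}h_k<\infty$. A real sequence $\{\delta_k\}$ is *negligible* if $\sum_{k\in J_i}\delta_k\to0$ for every sequence of windows. Conditions of this kind are familiar from stochastic approximation [9]. Our regularity condition, for a number $\theta\ge0$, is

$$\{\alpha_k-\theta h_k\}\ \text{is negligible}. \tag{$R_\theta$}$$

It holds, for example, if $\theta_n\to\theta$. By (1.4), it says that $\log p_n$ changes across a window by $(1-\theta)\sum h_k+o(1)$, which is a form of regular variation [10]. Since $p_n\to\infty$, necessarily $\theta\le1$. Under $(R_\theta)$, the sums of $\alpha_k$ over windows are bounded, and every sequence that is $o(h_k+\alpha_k)$ is negligible.

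For $\theta\in[0,1]$ put

$$A_\theta=(1-\theta)I+\theta A,\qquad v_\theta=\operatorname*{argmin}_{w\in D}\langle A_\theta^{-1}w,w\rangle,\qquad z_\theta=A_\theta^{-1}v_\theta.$$

The optimality condition is

$$\langle w-v_\theta,z_\theta\rangle\ge0,\qquad \forall w\in D. \tag{1.5}$$

If $0\notin D$, then $z_\theta\ne0$, and $z_\theta/\langle v_\theta,z_\theta\rangle$ is the unique solution of

$$\min\big\{\langle A_\theta c,c\rangle:\ \langle Tx-x,c\rangle\ge1\ \text{for all }x\in H\big\}. \tag{1.6}$$

Indeed, it is feasible by (1.5). Every feasible $c$ satisfies $1\le\langle A_\theta z_\theta,c\rangle$, so the Cauchy–Schwarz inequality for $\langle A_\theta\cdot,\cdot\rangle$ gives the claim. Each feasible point of (1.6) certifies that (1.1) is infeasible.

We need three lemmas. The first is a variant of Xu's recursion lemma [11]. The second is in the spirit of Karamata's theorem and its converse [10].

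**Lemma 1.1.** *Assume $(R_\theta)$. Let $c_k$ and $\delta_k$ be $O(h_k+\alpha_k)$, and suppose that $\{\delta_k\}$ and $\{c_k-ch_k\}$ are negligible for some $c>0$. If real numbers $s_k$ satisfy $s_{k+1}\le(1-c_k)s_k+\delta_k$ for large $k$, then $\limsup s_k\le0$.*

*Proof.* Split the integers into consecutive blocks $[n_i,n_{i+1})$ on which $1\le\sum h_k\le2$. For $n_i\le k\le n\le n_{i+1}$ we have, uniformly as $i\to\infty$,

$$\pi(k,n):=\prod_{j=k}^{n-1}(1-c_j)=\exp\Big(-c\sum_{j=k}^{n-1}h_j\Big)+o(1).$$

The total variation of $k\mapsto\pi(k,n)$ is bounded. Summation by parts therefore gives $\sum_{k=n_i}^{n-1}\delta_k\pi(k+1,n)=o(1)$. It follows that

$$s_{n_{i+1}}^+\le(e^{-c}+o(1))s_{n_i}^++o(1),\qquad s_n^+\le(1+o(1))s_{n_i}^++o(1),$$

which proves the lemma. □

**Lemma 1.2.** (a) *If $(R_\theta)$ holds, then $p_n(\mu)/p_n\to(1-\theta+\theta\mu)^{-1}$ for every admissible $\mu$.*

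(b) *If $p_n(\mu)/p_n(\lambda)$ converges for one admissible pair $\lambda<\mu$, then $(R_\theta)$ holds for some $\theta\in[0,1]$.*

*Proof.* Put $r_k=p_k(\mu)/p_k(\lambda)$ and $h_k'=t_k/(p_k(\lambda)+t_k)$. Then

$$r_{k+1}=\frac{1-\mu\alpha_k}{1-\lambda\alpha_k}\big((1-h_k')r_k+h_k'\big). \tag{1.7}$$

(a) Take $\lambda=1$ and $c=1-\theta+\theta\mu>0$. Then (1.7) reads $r_{k+1}=(1-c_k)r_k+h_k+o(h_k)$, with $c_k=h_k+(\mu-1)\alpha_k+o(h_k+\alpha_k)$. Apply Lemma 1.1 to $\pm(r_k-1/c)$.

(b) Let $r_k\to r\in[0,1]$. By (1.7),

$$r_{k+1}-r_k=(1-r+o(1))h_k'-\big((\mu-\lambda)r+o(1)\big)\alpha_k. \tag{1.8}$$

Suppose that $r=0$. Summing (1.8) over consecutive blocks with $1\le\sum h_k'\le2$ shows that the block sums of $\alpha_k$ tend to infinity. This contradicts $p_k(\lambda)\to\infty$, because $p_{k+1}(\lambda)/p_k(\lambda)=(1-\lambda\alpha_k)/(1-h_k')$.

Thus $r>0$. Now sum (1.8) over windows defined by $h'_k$. We find that $\alpha_k-\vartheta h_k'$ is negligible with respect to these windows, where $\vartheta=(1-r)/((\mu-\lambda)r)$. In other words, the parameters $(\lambda\alpha_k,\beta_k)$ satisfy $(R_{\lambda\vartheta})$. Part (a), applied to them, gives $p_k/p_k(\lambda)\to\rho$ for some $\rho\in(0,\infty)$. Hence $h_k'/h_k\to\rho$, and $(R_{\rho\vartheta})$ holds. □

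**Lemma 1.3.** *Let $U$ be an orthogonal operator on $H$ and $\rho>0$. There is a mapping $N:H\to H$ such that $I-N$ is nonexpansive, $N(H)$ is a bounded subset of $(I-U)(H)$, and $Nx=x-Ux$ for $\|x\|\le\rho$.*

*Proof.* Let $\mathcal N$ be the normal cone operator of the closed ball of radius $2\rho$ about $0$. The set-valued inverse $(I-U)^{-1}$ is maximal monotone and $\frac12$-strongly monotone, and its domain meets the interior of that ball. By Rockafellar's sum theorem, $(I-U)^{-1}+\mathcal N$ is again maximal monotone. It is $\frac12$-strongly monotone, and hence surjective (see [12] for both facts). Its inverse $N$ has the stated properties. □

## 2. Main Results

**Theorem 2.1.** *Suppose that*

$$\dim H<\infty\qquad\text{or}\qquad\sup_n\alpha_np_n<\infty. \tag{2.1}$$

*If $(R_\theta)$ holds, then for every nonexpansive $T$ and all $x_0,u\in H$, the sequence generated by (1.2) satisfies*

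$$x_n/p_n\to z_\theta\quad\text{in norm}. \tag{2.2}$$

*If $A$ is not a multiple of $I$, the following statements are equivalent.*

(i) *For every nonexpansive $T$ with $0\notin D$ and all $x_0,u$, the sequence $x_n/\|x_n\|$ converges in norm.*

(ii) *This convergence holds for one choice of $x_0,u$ and one translation $Tx=x+v$, where $v\neq0$ is not an eigenvector of $A$.*

(iii) *$(R_\theta)$ holds for some $\theta\in[0,1]$.*

*In that case the limit in* (i) *is the direction of the solution of (1.6).*

Condition (2.1) holds whenever $\{\alpha_n\}$ is nonincreasing, since then $\alpha_{n+1}p_{n+1}\le(1-\alpha_n)\alpha_np_n+\alpha_n$.

*Proof.* Steps 1–3 prove (2.2), which gives (iii)⇒(i). The implication (i)⇒(ii) is immediate, and Step 4 proves (ii)⇒(iii). Write

$$v=v_\theta,\quad z=z_\theta,\quad B=A-I,\quad w_k=Tx_k-x_k,$$

$$\xi_k=\frac{x_k}{p_k},\qquad\eta_k=\frac{y_k}{p_k+t_k}=(1-h_k)\xi_k+h_kw_k.$$

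*Step 1: basic estimates.* We have $\|y_k\|\le\|x_k\|+t_k\|T0\|$ and $\|I-\alpha_kA\|\le1-\gamma\alpha_k$. Induction gives $\|x_k\|\le Cp_k(\gamma)+\|u\|/\gamma$ for some constant $C$. By Lemma 1.2(a), $\{\xi_k\}$ and $\{\eta_k\}$ are bounded. Dividing (1.2) by $p_{k+1}$ now yields

$$\eta_k=\xi_{k+1}+\alpha_kB\xi_{k+1}+o(\alpha_k). \tag{2.3}$$

Fix $y\in H$ and put $w=Ty-y$. Nonexpansiveness gives

$$2\langle w_k-w,x_k-y\rangle\le-\|w_k-w\|^2. \tag{2.4}$$

Since $y_k=x_k+t_kw_k$ and $t_k\le1-a$, we obtain

$$\|y_k\|^2\le\|x_k\|^2+2t_k\langle w,x_k\rangle+t_k\big[2\langle w_k-w,y\rangle-\|w_k-w\|^2+(1-a)\|w_k\|^2\big].$$

The bracket is bounded above independently of $k$, because $a>0$. Division by $(p_k+t_k)^2$ gives

$$\|\eta_k\|^2\le\|\xi_k\|^2+2h_k\langle w-\xi_k,\xi_k\rangle+o(h_k). \tag{2.5}$$

As $\{\xi_k\}$ is bounded, (2.5) extends by approximation to every fixed $w\in D$.

Next put $m(c)=\inf_{w\in D}\langle w,c\rangle$ and $K=\{c:m(c)>-\infty\}$. Since $w_k\in D$,

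$$\langle\eta_k,c\rangle\ge\langle\xi_k,c\rangle+h_k\big(m(c)-\langle\xi_k,c\rangle\big),\qquad c\in K. \tag{2.6}$$

*Step 2: averaging.* We claim that, for every $g\in H$, the sequence

$$\Gamma_k(g)=\alpha_k\langle g,\xi_{k+1}\rangle-\theta h_k\langle g,\xi_k\rangle$$

is negligible. The vectors with this property form a closed linear subspace $G$.

Call a bounded real sequence $\{\phi_k\}$ *tame* if $\sum|\phi_{k+1}-\phi_k|$ is bounded along each sequence of windows. A bounded sequence is tame if its increments are at most $C(h_k+\alpha_k)$, or at least $-C(h_k+\alpha_k)$. For a tame sequence,

$$\alpha_k\phi_{k+1}-\theta h_k\phi_k=(\alpha_k-\theta h_k)\phi_k+\alpha_k(\phi_{k+1}-\phi_k)\quad\text{is negligible}, \tag{2.7}$$

by summation by parts and $\alpha_k\to0$.

For $c\in K$, the sequence $\langle c,\xi_k\rangle$ is tame by (2.3) and (2.6). Thus $K\subset G$, and it remains to prove that $L:=K^\perp$ is contained in $G$.

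Let $g\in L$. By the separation theorem, $D=\{w:\langle w,c\rangle\ge m(c)\ \text{for all }c\in K\}$. Hence $v\pm Mg\in D$ for every $M\ge0$. Use these two points in (2.5), choosing the better sign for each $k$. Together with (2.3), this gives

$$\|\xi_{k+1}\|^2\le\|\xi_k\|^2-2Mh_k|\langle g,\xi_k\rangle|+C(h_k+\alpha_k)+o(h_k), \tag{2.8}$$

where $C$ does not depend on $M$. Sum over a sequence of windows, take the upper limit, and let $M\to\infty$. It follows that $h_k|\langle g,\xi_k\rangle|$ is negligible. We must show the same for $\alpha_k|\langle g,\xi_{k+1}\rangle|$.

If $\alpha_kp_k$ is bounded, this is immediate from $\alpha_k=O(h_{k+1})$.

Suppose instead that $\dim H<\infty$. By (2.8) with $M=0$, the sequence $\|\xi_k\|^2$ is tame. So is $\|P_{L^\perp}\xi_k\|^2$, because $L^\perp$ has a basis contained in $K$. Their difference $\phi_k=\|P_L\xi_k\|^2$ is therefore tame. Using a basis of $L$, we see that $h_k\phi_k$ is negligible. By (2.7), so is $\alpha_k\phi_{k+1}$. The Cauchy–Schwarz inequality then shows that $\alpha_k|\langle g,\xi_{k+1}\rangle|$ is negligible. Hence $G=H$ in both cases.

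*Step 3: convergence.* Put $s_k=\|\xi_k-z\|^2$. By (1.5), $m(z)=\langle v,z\rangle$, and also $v=z+\theta Bz$. Taking $w=v$ in (2.5) and $c=z$ in (2.6), we get

$$\begin{aligned}\|\eta_k-z\|^2&\le s_k+2h_k\langle v-\xi_k,\xi_k-z\rangle+o(h_k)\\&=(1-2h_k)s_k+2\theta h_k\langle Bz,\xi_k-z\rangle+o(h_k).\end{aligned}$$

On the other hand, (2.3) and $B\ge(\gamma-1)I$ give

$$\|\eta_k-z\|^2\ge\big(1+2(\gamma-1)\alpha_k\big)s_{k+1}+2\alpha_k\langle Bz,\xi_{k+1}-z\rangle-o(\alpha_k).$$

Since $\{s_k\}$ is bounded, these inequalities imply

$$s_{k+1}\le\big(1-2h_k-2(\gamma-1)\alpha_k\big)s_k-2\Gamma_k(Bz)+2(\alpha_k-\theta h_k)\langle Bz,z\rangle+o(h_k+\alpha_k).$$

The last three terms are negligible. Lemma 1.1, with $c=2(1-\theta+\theta\gamma)>0$, gives $s_k\to0$.

*Step 4: necessity.* Let $v$ now be the vector in (ii). Then

$$x_n-p_n(A)v-A^{-1}u=\prod_{k<n}(I-\alpha_kA)\,(x_0-v-A^{-1}u)\to0,$$

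while $\|p_n(A)v\|\to\infty$. Let $\nu$ be the spectral measure of $A$ at $v$. It is not a point mass, because $v$ is not an eigenvector. By (ii), the functions

$$f_n(\lambda)=p_n(\lambda)/\|p_n(A)v\|$$

converge in $L^2(\nu)$ to a function $f$ of norm one. They are positive and nonincreasing on $[\gamma,\|A\|]$, so $f$ has a nonincreasing representative.

We claim that $f_n\to f$ holds $\nu$-almost everywhere. This is clear at atoms. At all but countably many other points $\lambda$ of the support, $f$ is continuous, and all intervals $(\lambda-\varepsilon,\lambda)$ and $(\lambda,\lambda+\varepsilon)$ have positive measure. The value $f_n(\lambda)$ lies between the $\nu$-averages of $f_n$ over these two intervals. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the claim.

Since $\nu$ is not a point mass and $f\ne0$, there are two points of convergence $\lambda<\mu$ with $0<f(\lambda)<\infty$. Thus $p_n(\mu)/p_n(\lambda)$ converges, and Lemma 1.2(b) gives (iii). □

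For monotone step sizes and constant averaging, the criterion is explicit.

**Corollary 2.2.** *Suppose that $A$ is not a multiple of $I$, that $\beta_n$ is constant, and that $\{\alpha_n\}$ is nonincreasing. Then statement* (i) *of Theorem 2.1 holds if and only if one of the following conditions holds.*

(a) *$n\alpha_n\to c\in[0,\infty)$. In this case $\theta=c/(1+c)$.*

(b) *$\alpha_{n+\lfloor1/\alpha_n\rfloor}/\alpha_n\to1$. In this case $\theta=1$.*

*Proof.* Write $t=t_n$. We know that (2.1) holds and that $\theta_n$ is bounded. Hence $|\log(p_{k+1}/p_k)|=O(h_k)$.

Assume $(R_\theta)$. Consider windows with $\sum h_k=\varepsilon+o(1)$ immediately before and after $n$. On them, $h_k/h_n$ lies between $e^{-C\varepsilon}$ and $e^{C\varepsilon}$. Monotonicity of $\alpha_k$ then gives

$$e^{-C\varepsilon}\theta\le\liminf\alpha_n/h_n\le\limsup\alpha_n/h_n\le e^{C\varepsilon}\theta.$$

So $\theta_n\to\theta$, and $p_{n+1}-p_n\to t(1-\theta)$ by (1.4). If $\theta<1$, this gives $n\alpha_n\to\theta/(1-\theta)$. If $\theta=1$, then $\alpha_n\sim t/p_n$ and $p_{n+\lfloor1/\alpha_n\rfloor}\sim p_n$, which gives (b).

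Conversely, under (a) the bounded sequence $q_n=p_n/n$ satisfies

$$(n+1)(q_{n+1}-q_n)=t-(1+c)q_n+o(1).$$

Thus $q_n\to t/(1+c)$ and $\theta_n\to c/(1+c)$. Under (b), use

$$1-\theta_{k+1}=(1-\alpha_k)(1-\theta_k)+O\big(\alpha_k^2+1-\alpha_{k+1}/\alpha_k\big)$$

on the blocks determined by $n_{i+1}=n_i+\lfloor1/\alpha_{n_i}\rfloor$. The block sums of $\alpha_k$ tend to $1$, and those of the error tend to $0$. Hence $\theta_k\to1$. □

For example, $\alpha_n=c/n$ selects the certificate minimizing $\|x\|^2+c\langle Ax,x\rangle$, while $\alpha_n=n^{-s}$ with $0<s<1$ selects the one minimizing $\langle Ax,x\rangle$. The decreasing sequence $\alpha_n=(2+\sin\log n)/n$ satisfies the classical conditions $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\alpha_{n+1}/\alpha_n\to1$ of [1, 2], but neither (a) nor (b). In these examples the formulas are meant for large $n$.

We turn to the residuals.

**Theorem 2.3.** (a) *Suppose that $\theta_n\to\theta<\infty$, and that either $\sum|\theta_{n+1}-\theta_n|<\infty$ or $|\theta_{n+1}-\theta_n|=o(\alpha_n)$. Then $Tx_n-x_n\to v_\theta$ in norm for every nonexpansive $T$ and all $x_0,u$.*

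(b) *Suppose that $A$ is not a multiple of $I$ and that $Tx_n-x_n$ converges in norm for every nonexpansive $T$. Then $\theta_n$ converges to a point of $[0,1]$.*

*Proof.* (a) We keep the notation of Theorem 2.1, which gives $\xi_k\to z$. After translating the origin to $A^{-1}u$, we may assume $u=0$. Put

$$U_k=w_k-\theta_kA\xi_k,\qquad R_k=U_k-(1-\theta_k)\xi_k,\qquad V_k=U_k-\alpha_kAw_k,\qquad W_k=1+\|w_k\|.$$

Let $\varepsilon_k=|\theta_{k+1}-\theta_k|+o(\alpha_k)$, with the last term large enough to absorb the $o(\alpha_k)$ terms below. From (1.2) and (1.4),

$$x_{k+1}-x_k=t_kV_k,\qquad \theta_k(\xi_{k+1}-\xi_k)=\alpha_kR_k+o(\alpha_k)W_k. \tag{2.9}$$

Consequently $U_{k+1}=\Delta_k+\widetilde U_k$, where

$$\Delta_k=w_{k+1}-w_k,\qquad\widetilde U_k=U_k-\alpha_kAR_k+O(\varepsilon_kW_k).$$

As in (2.4), $2t_k\langle\Delta_k,V_k\rangle\le-\|\Delta_k\|^2$. Since $1/t_k-1\ge a$, it follows that

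$$\begin{aligned}\|U_{k+1}\|^2&\le\|\widetilde U_k\|^2+2\langle\Delta_k,\widetilde U_k-V_k\rangle-a\|\Delta_k\|^2\\&\le\|\widetilde U_k\|^2+a^{-1}\|\widetilde U_k-V_k\|^2\\&=\|U_k\|^2-2\alpha_k\langle AR_k,U_k\rangle+O(\varepsilon_kW_k^2).\end{aligned}$$

Define $E_k=\|U_k\|^2+\theta_k(1-\theta_k)\langle A\xi_k,\xi_k\rangle$. By (2.9), the second summand increases at step $k$ by $2\alpha_k(1-\theta_k)\langle AR_k,\xi_k\rangle+O(\varepsilon_kW_k)$. Hence

$$E_{k+1}\le E_k-2\gamma\alpha_k\|R_k\|^2+O(\varepsilon_kW_k^2). \tag{2.10}$$

Now $R_k=w_k-v+o(1)$ and $U_k=w_k-v+(1-\theta)z+o(1)$. For a suitable constant $E_*$ we therefore have

$$F_k:=1+E_k-E_*=1+\|w_k-v\|^2+2(1-\theta)\langle w_k-v,z\rangle+o(W_k). \tag{2.11}$$

The inner product is nonnegative by (1.5). Thus $F_k$ is comparable to $W_k^2$ for large $k$.

Fix $\delta>0$. For large $k$, the inequality $F_k\ge1+\delta$ keeps $\|w_k-v\|$ away from zero, and so implies $\|R_k\|^2\ge c_\delta F_k$ with $c_\delta>0$. By (2.10), the increment of $\log F_k$ is at most $C\varepsilon_k$ for all large $k$. It is at most $C\varepsilon_k-2\gamma c_\delta\alpha_k$ when $F_k\ge1+\delta$.

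The sequence $\varepsilon_k$ is a summable sequence plus $o(\alpha_k)$, and $\sum\alpha_k=\infty$. So $F_k$ falls below $1+\delta$ infinitely often, and its later excursions above this level have height $o(1)$. Hence $\limsup F_k\le1$, and (2.11) gives $w_k\to v$.

(b) Choose a unit vector $e$ with $Ae=\lambda e+f$, where $0\ne f\perp e$. Let $Tx=\langle x,e\rangle e+e$, and write $x_k=s_ke+x_k'$ with $x_k'\perp e$. Since $Tx_k-x_k=e-x_k'$, the sequence $x_k'$ has a limit $x'$. The two components of (1.2) are

$$s_{k+1}=(1-\lambda\alpha_k)(s_k+t_k)+O(\alpha_k),\qquad x_{k+1}'=\beta_kx_k'-\alpha_ks_kf+O(\alpha_k).$$

The first gives $s_k=p_k(\lambda)+O(1)$. The second gives $(\alpha_ks_k/t_k)f\to-x'$. Hence $\alpha_kp_k(\lambda)/t_k$ converges, so the parameters $(\lambda\alpha_k,\beta_k)$ satisfy $(R_\vartheta)$ for some $\vartheta$. By Lemma 1.2(a), $p_k/p_k(\lambda)$ converges. Therefore $\theta_k$ converges, and its limit is at most $1$. □

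Part (a) applies when $\beta_n$ is constant and $\kappa_n=1/\alpha_{n+1}-1/\alpha_n\to\kappa\in[0,\infty)$. Indeed,

$$\theta_{n+1}-\theta_n=\alpha_{n+1}\big(1-(1+\kappa_n)\theta_n-\alpha_n\big),$$

so $\theta_n\to1/(1+\kappa)$ with increments $o(\alpha_n)$. This covers $c/n$ and $n^{-s}$ for $0<s<1$. We do not claim that the necessary condition in (b) is sufficient.

Our last theorem shows that (2.1) cannot be omitted.

**Theorem 2.4.** *On $H=\ell^2$ there are a self-adjoint operator $I\le A\le3I$, parameters satisfying* (C) *and $(R_1)$, and a nonexpansive $T$ with $0\notin D$, such that for $x_0=u=0$ the sequence $x_n/\|x_n\|$ does not converge even weakly.*

*Proof.* The idea is to use rotations that complete full turns between the nonzero step sizes.

*The parameters.* Let $\beta_n=1/2$, and let $\alpha_n=0$ for $n<256$. For $16^k\le n<16^{k+1}$ with $k\ge2$, let $\ell(n)$ be the largest multiple of $4^k$ not exceeding $n$, and put

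$$\alpha_n=1-\exp\big(4\ell(n)^{1/4}-4\ell(n+1)^{1/4}\big).$$

Then $\alpha_n\le2^{-k}$, and $\alpha_n=0$ unless $4^k$ divides $n+1$. Moreover,

$$\Pi_n:=\prod_{i<n}(1-\alpha_i)\sim C\exp(-4n^{1/4}),\qquad p_n=\Pi_n\Big(1+\tfrac12\sum_{i<n}\Pi_i^{-1}\Big)\sim\tfrac12n^{3/4}.$$

Thus $h_n\sim n^{-3/4}$, and both (C) and $(R_1)$ hold.

Take orthonormal vectors $e,g$ and define $Ax=x+\langle x,e+g\rangle(e+g)$. Let $\bar x_n$ be the iterates for the translation $x\mapsto x+e$, with $\bar x_0=u=0$. They lie in the span of $e$ and $g$ and satisfy $\|\bar x_n\|\le p_n$. By Lemma 1.2(a),

$$\bar x_n/p_n\to A^{-1}e=\tfrac23e-\tfrac13g. \tag{2.12}$$

*The mapping.* We construct mappings $N_j$, $j\ge1$, with bounded ranges, by induction. Let $G_j=\sum_{i<j}2^{-i}N_i$ and $M_j=\sup_x\|G_jx\|$. Choose an integer $d_j\ge1$ with $M_j/\sqrt{d_j}\le1/j$.

Let $H_j$ be a $2d_j$-dimensional space spanned by $g$ and new vectors orthogonal to $e$, $g$, and all earlier $H_i$. Identify $H_j$ isometrically with $\mathbb C^{d_j}$ so that $g=d_j^{-1/2}(1,\dots,1)$. Let $S_j$ multiply the $r$th coordinate by $2\pi(2r-1)\sqrt{-1}$, and let it vanish on $H_j^\perp$.

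For an integer $k_j$, put

$$m_j=4^{k_j},\quad\rho_j=8^{k_j},\quad n_j=16^{k_j},\quad O_j=\exp(S_j/m_j),\quad Q_j=\exp(2^{j+1}S_j/m_j).$$

With $k_0=2$ and $\rho_0=1$, take $k_j>k_{j-1}$ so large that $m_j>4d_j$, $\rho_{j-1}\|I-Q_j\|\le1$, and each of

$$M_j^2/\rho_j,\qquad M_j\|I-O_j\|,\qquad\rho_j\|I-2^{-j-1}(I-Q_j)-O_j\| \tag{2.13}$$

is at most $1/j$. This is possible because the last norm is $O(m_j^{-2})$ as $k_j\to\infty$. Note that

$$O_j^{m_j}=I,\qquad O_j^{m_j/2}g=-g,\qquad\frac1{m_j}\sum_{r=0}^{m_j-1}\langle O_j^rg,g\rangle^2=\frac1{2d_j}. \tag{2.14}$$

Let $N_j$ be given by Lemma 1.3 for $Q_j$ and $\rho_j$. Its range lies in $H_j$. Finally, define

$$Tx=e+\sum_{j\ge1}2^{-j}(x-N_jx).$$

This mapping is nonexpansive. It satisfies $\langle Tx-x,e\rangle=1$ for all $x$, so $0\notin D$. Since $T0=e$, we also have $\|x_n\|\le p_n$.

*The oscillation.* Consider $n_j\le n<n_j+3\rho_j$, with all asymptotic statements taken uniformly as $j\to\infty$. In this range $p_n\sim\rho_j/2$. The terms of $T$ with indices $i>j$ contribute at most $2^{-j}$ to the displacement at $x_n$. Hence (2.13) gives

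$$y_n=O_jx_n+\tfrac12e-\tfrac12G_jx_n+o(1).$$

Put $\chi_n=O_j^{\,n-n_j}\bar x_n$. Whenever $\alpha_n\ne0$, we have $O_j^{\,n+1-n_j}=I$. Therefore

$$\chi_{n+1}=(I-\alpha_nA)\big(O_j\chi_n+\tfrac12e\big).$$

The difference $\zeta_n=x_n-\chi_n$ has norm at most $2p_n$. Using (2.13) again, we obtain

$$\|\zeta_{n+1}\|^2\le(1-\alpha_n)^2\big(\|\zeta_n\|^2-\langle G_jx_n,\zeta_n\rangle+o(\rho_j)\big). \tag{2.15}$$

The mapping $G_j$ is monotone and vanishes at $0$, so $\langle G_jx_n,x_n\rangle\ge0$. The orthogonality built into the spaces $H_i$ then gives

$$-\langle G_jx_n,\zeta_n\rangle\le\langle G_jx_n,g\rangle\langle\chi_n,g\rangle\le M_j\rho_j\,|\langle O_j^{\,n-n_j}g,g\rangle|.$$

By (2.14), the sum of the right side over our range is at most $3M_j\rho_j^2/\sqrt{2d_j}=o(\rho_j^2)$.

Among the last $m_j$ indices of the range, $\Pi_n/\Pi_{n_j}\to\exp(-3)$. For these indices, (2.15) therefore yields

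$$\|\zeta_n\|\le(2\exp(-3)+o(1))p_n<p_n/7.$$

At the first of them and at their midpoint, $\langle\chi_n,g\rangle/p_n$ tends to $-1/3$ and $1/3$ respectively, by (2.12) and (2.14). Since $\|x_n\|\le p_n$, the numbers $\langle x_n/\|x_n\|,g\rangle$ are infinitely often below $-1/6$ and infinitely often above $1/6$. □

**Remark 2.5.** The averaging step in (1.2) is also needed for Theorem 2.1. Take $\beta_n=0$, which gives the algorithm of [1]. Work in the plane spanned by $e,g$, with the operator $A$ above and $x_0=u=0$. Let $Tx=Ox+e$, where $Oe=e$ and $Og=-g$. Let $\alpha_n=0$ for even $n$ and $\alpha_n=(n+16)^{-1/2}$ for odd $n$.

Then $p_n\sim2\sqrt n$, and $(R_1)$ and both alternatives in (2.1) hold. However, $x_n=O^n\bar x_n$, where $\bar x_n$ are the iterates for $x\mapsto x+e$. Lemma 1.2 does not use $a>0$, so (2.12) remains valid, and $x_n/\|x_n\|$ has two distinct cluster points.
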